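# On the Logarithmic Peak Gain of Distributed Constraint Tracking over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recursion with which distributed online primal-dual methods estimate a coupled constraint $\sum_i \mathbf g_i(\mathbf x_i)\preceq \mathbf 0$. Each of $N$ agents averages the estimates of its neighbors and adds the change in its own constraint value. We ask how large an estimate can become when all constraint values lie in $[-1,1]$. On every fixed undirected network with self-weights at least $\eta$, the answer is at most $1/\eta+23\ln(eN)$, whatever the topology, the edge weights and the spectral gap. A ring attains this order. If the network passes through $M\le N^{2-\varepsilon}$ successive configurations and $\eta$ is constant, the worst case is $\Theta(\sqrt M\log N)$. Under unrestricted switching it is exactly $1+(N-1)(1-\eta)/\eta$. The main tool is a new inequality for reversible Markov chains: the law of a chain started at $x$, observed at every second step, travels a total distance $O(\log(e/\pi(x)))$ in total variation.

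## I. Introduction

Agents that share power, bandwidth or another resource face constraints of the form $\sum_{i=1}^N\mathbf g_i(\mathbf x_i)\preceq\mathbf 0$, where $\mathbf g_i$ is private to agent $i$. No agent can evaluate such a constraint, so each keeps a running estimate of it. The usual estimator is dynamic average consensus [2], [3]:
$$
\mathbf y_{i,t+1}=\sum_{j=1}^N[W_t]_{ij}\,\mathbf y_{j,t}+\mathbf g_i(\mathbf x_{i,t+1})-\mathbf g_i(\mathbf x_{i,t}),\qquad \mathbf y_{i,0}=\mathbf g_i(\mathbf x_{i,0}). \tag{1}
$$
It is used in [4] for static problems and by Lee and Zavlanos [1] for online problems. The estimates always sum to the true constraint value. A single estimate, however, need not be a convex combination of constraint values, and it can leave their range. We call the worst-case amplification the *peak gain*. It determines the range of the messages and the size of the dual steps.

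Lee and Zavlanos bound the estimates in [1, Lemma 3], and their constant $C_{\mathbf y}$ enters both their regret and their violation bounds. It is of order $N^2Q/\eta$ when all positive weights are at least $\eta$ and the network is connected over every $Q$ rounds. Li, Yi and Xie [5, Lemma 3] use a bound of the same kind to control the multipliers. Both are derived from mixing estimates, as are the standard tracking bounds [2], [3], so they deteriorate with the connectivity. The same linear system governs quantized consensus. There, the worst-case analysis of Frasca et al. [6] bounds the root-mean-square deviation, for symmetric weights, in terms of the logarithm of the inverse spectral gap.

In this paper, we determine the worst-case peak gain of undirected networks. We assume only that the weights are symmetric and stochastic, with self-weights at least $\eta\le1/2$.

| Network | Worst-case peak gain |
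|---|---|
| Fixed | $\Theta(1/\eta+\log N)$ |
| $M\le N^{2-\varepsilon}$ successive configurations, with $\eta,\varepsilon$ constant | $\Theta(\sqrt M\log N)$ |
| Arbitrary switching | exactly $1+(N-1)(1-\eta)/\eta$ |

Neither $Q$ nor the spectral gap appears. Large overshoot is caused by switching and by small self-weights, and slow mixing alone cannot produce it. For fixed networks we also find the worst-case order of the average of the $k$ largest estimates, for every $k\le N/2$.

The closest earlier result is due to Norris, Peres and Zhai [7]. Answering a question of Aldous, Ding and Oveis Gharan, they showed that for a reversible chain the *suprema* over time of the transition probabilities from $x$ sum to $O(\log(e/\pi(x)))$. The peak gain depends on their *total variations* over time, which a maximal inequality does not control. We prove that these obey a bound of the same order.

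More broadly, the peak gain is a maximal regularity constant in the sense of [8] and a node-wise relative of the local divergence [9]. Chazelle's $s$-energy [10] bounds total movement without connectivity assumptions for a wider class of systems, at a cost exponential in $N$. We borrow several ideas:

- Entropy increments are a known means of controlling total variation [11], [12]. They are also used in [14] to sharpen the localization of electrical flows [13].
- Our root-mean-square bound uses Rota's reverse martingale [15].
- Sorted-sum potentials appear in [16], [17].
- Inequality (14) is a classical renewal estimate [18], and our lower bound for the ring uses Riesz products [19].

The new step is to combine entropy with returns to the starting state, which yields an inequality for the trajectory length that closes on itself.

Section II fixes notation, and Section III states the problem and two applications. Section IV expresses the gain as the length of a trajectory. Section V proves the upper bounds, Section VI constructs networks that attain them, and Section VII concludes. The lemmas are proved in the Appendix.

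## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$. Measures are row vectors and functions are column vectors, so $\mu h$ is the mean of $h$ under $\mu$. The uniform law on a set $S$ is $u_S$, and $e_x=u_{\{x\}}$. The transpose of $A$ is $A'$, and $\mathbf 1$ is the all-ones vector. For probability vectors $\mu,\nu$ we have $\frac12\|\mu-\nu\|_1=\max_{0\le h\le1}(\mu-\nu)h$.

### B. Relative Entropy and Reversible Chains

Let $D(\mu\|\nu)=\sum_x\mu(x)\ln(\mu(x)/\nu(x))$. We use the Donsker–Varadhan and Pinsker inequalities [20, Ch. 4]: for every real function $\psi$,
$$
\mu\psi\le D(\mu\|\nu)+\ln(\nu e^{\psi}),\qquad \|\mu-\nu\|_1^2\le 2D(\mu\|\nu). \tag{2}
$$

A stochastic matrix $P$ on a finite set is *reversible* with respect to a positive probability vector $\pi$ if $\pi(x)P(x,x')=\pi(x')P(x',x)$ for all $x,x'$. We assume neither irreducibility nor aperiodicity. The chain is denoted by $(X_j)$, and subscripts on $\mathsf P$ and $\mathsf E$ give its initial law. A symmetric $P$ is reversible with respect to the uniform law. We quote the following result for comparison only.

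**Theorem 1** ([7, Proposition 1.5]). *For a reversible chain and any state $x$,*
$$\sum_{x'}\sup_{n\ge0}P^n(x,x')\le 2e\max\{1,\ln(1/\pi(x))\}.$$

For an initial law $\mu$, define
$$
b_n(\mu)=\tfrac12\|\mu P^{n+2}-\mu P^n\|_1,\qquad \delta_n(\mu)=D(\mu P^n\|\pi)-D(\mu P^{n+1}\|\pi)\ge0,
$$
and let $\Lambda_x=\sum_{n\ge0}b_n(e_x)$. The sequence $b_n(\mu)$ is nonincreasing because $\|\nu P\|_1\le\|\nu\|_1$ for all $\nu$. Also $\Lambda_x<\infty$, because $P$ is diagonalizable with spectrum in $[-1,1]$ and $I-P^2$ vanishes on the eigenspaces of $\pm1$.

## III. Problem Formulation and Application

Consider $N\ge2$ agents that communicate through weight matrices $W_0,W_1,\dots$

**Assumption 1.** Every $W_t$ is symmetric and stochastic, and there is an $\eta\in(0,1/2]$ such that $[W_t]_{ii}\ge\eta$ for all $i$ and $t$.

This assumption is in force throughout. Edge weights may be arbitrarily small, and the graphs need not be connected. The network has *at most $M$ phases* if the time axis splits into at most $M$ intervals on each of which $W_t$ is constant. It is *fixed* if $M=1$.

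### A. The Peak Gain of Constraint Tracking

Each coordinate of (1) has the form
$$
y_0=g_0,\qquad y_{t+1}=W_ty_t+g_{t+1}-g_t, \tag{3}
$$
with $y_t,g_t\in\mathbb R^N$. As in [1, Lemma 3], we use only that the inputs are bounded. An input is *admissible* if $\|g_t\|_\infty\le1$ for all $t$. For $k\in[N]$, define
$$
G(k)=\sup\{u_Sy_t:\ t\ge0,\ |S|=k,\ (g_s)\text{ admissible}\}.
$$
Thus $G(1)$ is the peak gain, and $G(k)$ is the largest average that $k$ estimates can reach at one time.

### B. Application to Quantized Messages and to Movement Costs

Suppose that messages are rounded to the nearest multiple of $\kappa>0$. Following [6], the agents can preserve the sum of their estimates by running
$$
\hat y_0=g_0,\qquad \hat y_{t+1}=\hat y_t+(W_t-I)\,\mathrm{round}(\hat y_t)+g_{t+1}-g_t. \tag{4}
$$
The question is how far rounding errors can accumulate at a single agent.

Next, on a fixed network the multipliers of [1] and the decisions of distributed online gradient descent obey
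$$
\boldsymbol\zeta_{i,t+1}=\sum_j[W]_{ij}\boldsymbol\zeta_{j,t}+\boldsymbol\epsilon_{i,t+1}, \tag{5}
$$
with perturbations of the order of the step size. The question is how far a single agent has to move. Corollary 1 answers both questions in terms of $G(1)$.

## IV. The Peak Gain as the Length of a Trajectory

Running the network backward in time turns a group of agents into a moving probability vector. The gain is one plus the distance that this vector travels (see Appendix A for the proof).

**Lemma 1.** *Let $\Phi_{t,j}=W_{t-1}\cdots W_{t-j}$ and $\Phi_{t,0}=I$. Then*
$$
y_t=g_t+\sum_{j=0}^{t-1}(\Phi_{t,j+1}-\Phi_{t,j})\,g_{t-1-j}, \tag{6}
$$
$$
G(k)=1+\sup_{t\ge0,\ |S|=k}\ \sum_{j=0}^{t-1}\|u_S\Phi_{t,j+1}-u_S\Phi_{t,j}\|_1. \tag{7}
$$
*If the inputs of the agents are vectors of norm at most $C$, in any norm, then each estimate is within $(G(1)-1)C$ of that agent's current input.*

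## V. Gain Analysis

Section V-A gives three estimates for reversible chains, and Section V-B gives two relations for the weight matrices. They are combined in Section V-C.

### A. Entropy and Return Estimates

Let $P$ be reversible with respect to $\pi$. The first lemma charges the speed at time $n$ to the entropy dissipated at any one step $l\le n$, plus a variance (see Appendix B).

**Lemma 2.** *Fix $\mu$ and $n\ge0$, and choose $0\le h\le1$ with $b_n(\mu)=(\mu P^n-\mu P^{n+2})h$. Consider the martingale $Z_j=(P^{n+2-j}h)(X_j)$, $0\le j\le n+2$. For $0\le l\le n$ and $0<\theta\le1/2$,*
$$
\theta\,b_n(\mu)\le\delta_l(\mu)+\tfrac35\theta^2\,\mathsf E_\mu(Z_{l+2}-Z_{l+1})^2 .
$$

For $K\ge1$, let
$$
q_K(x)=\mathsf P_x(X_{2j}\ne x\text{ for all }K\le j\le2K).
$$
A chain may need arbitrarily many dyadic time scales to mix. The next lemma shows that, on average, it avoids its starting state in only logarithmically many of them (see Appendix C).

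**Lemma 3.** *For every state $x$, $\ \sum_{K\ge1}q_K(x)/K\le2\ln(1/\pi(x))$.*

When the chain does return, the variance in Lemma 2 is controlled by the length that we are trying to bound (see Appendix D).

**Lemma 4.** *Let $0\le h\le1$ be arbitrary, $K\ge1$, and $Z_j=(P^{6K-j}h)(X_j)$. For every state $x$,*
$$
\mathsf E_x(Z_{2K}-Z_K)^2\le q_K(x)+\frac14\sum_{j=K}^{2K-1}b_{2j}(e_x).
$$

### B. Basic Relations for the Weight Matrices

The following decomposition shows that, on a fixed network, small self-weights contribute only an additive term (see Appendix E).

**Lemma 5.** *Let the network be fixed, and write $W=\eta I+(1-\eta)P$, so that $P$ is symmetric and stochastic. For every admissible input and every $t$,*
$$
y_t=v+\sum_{n\ge0}(P^n-P^{n+2})h_n,
$$
*where $\|v\|_\infty\le1/\eta$, $\|h_n\|_\infty\le1/2$, and only finitely many $h_n$ are nonzero.*

For a nonnegative row vector $\nu$ with sorted entries $\nu_{(1)}\ge\dots\ge\nu_{(N)}$, let $\Psi(\nu)=\sum_l l\,\nu_{(l)}$. This potential pays for movement under arbitrary switching (see Appendix F).

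**Lemma 6.** *For every nonnegative $\nu$ and every $t$,*
$$
\|\nu W_t-\nu\|_1\le\frac{2(1-\eta)}{\eta}\big(\Psi(\nu W_t)-\Psi(\nu)\big).
$$

### C. Main Results

We begin with the inequality for reversible chains.

**Proposition 1.** *Let $P$ be reversible with respect to $\pi$, let $\mu$ be any initial law, and let $T\ge1$. Put*
$$
\Delta=D(\mu\|\pi)-D(\mu P^T\|\pi),\qquad H=\sum_x\mu(x)\ln\frac e{\pi(x)}.
$$
*Then*
$$
\sum_{n=0}^{T-1}b_n(\mu)\le23\sqrt{\Delta H}. \tag{8}
$$
*In particular, for every state $x$,*
$$
\sum_{x'}\sum_{n\ge0}\big|P^{n+2}(x,x')-P^n(x,x')\big|\le46\ln\frac e{\pi(x)}. \tag{9}
$$

**Proof.** Write $b_n=b_n(\mu)$, $\delta_n=\delta_n(\mu)$ and $L_x=\ln(1/\pi(x))$. Then $\Delta=\sum_{l<T}\delta_l$. Fix $0<\theta\le1/2$. Since $b_n$ is nonincreasing,
$$
\sum_{n<T}b_n\le\sum_{n<\min\{4,T\}}b_n+6\sum_{K\ge1:\ 6K-2<T}b_{6K-2}.
$$

For the first sum, apply Lemma 2 with $l=n$. An increment of a $[0,1]$-valued martingale has second moment at most $1/4$. Hence $\theta$ times the first sum is at most $\Delta+\frac35\theta^2$.

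For $n=6K-2$, average Lemma 2 over $l=K-1,\dots,2K-2$. By orthogonality, the second moments add up to $\mathsf E_\mu(Z_{2K}-Z_K)^2$. Conditioning on $X_0$ and using Lemma 4 gives
$$
\theta\,b_{6K-2}\le\frac1K\sum_{j=K}^{2K-1}\delta_{j-1}+\frac{3\theta^2}{5K}\sum_x\mu(x)\Big[q_K(x)+\frac14\sum_{j=K}^{2K-1}b_{2j}(e_x)\Big]. \tag{10}
$$

We now sum (10) over the $K$ with $6K-2<T$. For fixed $j\ge1$, let $K_0$ be the smallest $K$ with $K\le j\le2K-1$. There are at most $K_0$ such $K$, so their reciprocals sum to at most $1$. Monotonicity gives $\sum_{j\ge1}b_{2j}(e_x)\le\Lambda_x/2$. Together with Lemma 3, these facts yield
$$
\theta\sum_{n<T}b_n\le7\Delta+\frac35\theta^2\sum_x\mu(x)\Big[1+12L_x+\frac34\Lambda_x\Big]. \tag{11}
$$

First take $\mu=e_x$ and $\theta=1/2$, and let $T\to\infty$. Since $\Delta\le L_x$,
$$
0.5\,\Lambda_x\le8.8\,L_x+0.15+0.1125\,\Lambda_x .
$$
As $\Lambda_x$ is finite, $\Lambda_x\le24L_x+1$.

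The bracket in (11) is therefore at most $30(1+L_x)$. For general $\mu$ we obtain
$$\sum_{n<T}b_n\le7\Delta/\theta+18\,\theta H.$$
Because $\Delta\le D(\mu\|\pi)\le H$, we may take $\theta=\frac12\sqrt{\Delta/H}$, or let $\theta\to0$ if $\Delta=0$. This proves (8). Taking $\mu=e_x$ and $T\to\infty$ gives (9). ∎

**Remark.** Inequality (9) implies Theorem 1 with a larger constant, since the supremum of a sequence is at most its first term plus its total variation. Two-step differences are needed because of periodic chains. Reversibility is needed as well. The lazy walk on a directed cycle has the eigenvalue $\lambda=(1+e^{2\pi\mathrm i/N})/2$ with an eigenfunction of modulus one, so the left side of (9) is at least $|1-\lambda^2|/(1-|\lambda|)\sim4N/\pi$.

The next proposition bounds the gain of a fixed network.

**Proposition 2.** *Let the network be fixed.*

*(a) For every $k\in[N]$,*
$$
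G(k)\le\frac1\eta+23\sqrt{\ln(N/k)\,\ln(eN)} .
$$
*In particular, $G(1)\le1/\eta+23\ln(eN)$.*

*(b) For every admissible input and every $t$,*
$$
\Big(\frac1N\sum_{i=1}^N y_{i,t}^2\Big)^{1/2}\le\frac1\eta+\sqrt{2\ln N}.
$$

**Proof.** (a) Lemma 5 gives $u_Sy_t\le1/\eta+\sum_nb_n(u_S)$. Apply (8) with $\pi$ uniform, so that $\Delta\le\ln(N/k)$ and $H=\ln(eN)$.

(b) In Lemma 5, put $f_j=h_{2j}+Ph_{2j+1}$. Then $\|f_j\|_\infty\le1$ and $y_t-v=\sum_j(P^{2j}-P^{2j+2})f_j$. Start the chain from the uniform law, and set
$$
\xi_j=(P^jf_j)(X_j)-(P^{j+1}f_j)(X_{j+1}).
$$
Then $\mathsf E[\sum_j\xi_j\mid X_0]=(y_t-v)(X_0)$. By reversibility, $\mathsf E[\xi_j\mid X_{j+1},X_{j+2},\dots]=0$, so the $\xi_j$ are orthogonal. Hence the mean square of $y_t-v$ is at most $\sum_j\mathsf E\xi_j^2$.

Let $E_j\in[0,\ln N]$ be the average Shannon entropy of the rows of $P^j$. By (2) and the symmetry of $P$,
$$
\mathsf E\xi_j^2\le\frac2N\sum_{x,x'}P(x',x)\,D(e_xP^j\,\|\,e_{x'}P^{j+1})=2(E_{j+1}-E_j).
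$$
The equality holds because $e_{x'}P^{j+1}=\sum_xP(x',x)\,e_xP^j$. The sum over $j$ is at most $2\ln N$, and the triangle inequality completes the proof. ∎

Since (8) charges only the entropy dissipated up to time $T$, it can also be applied phase by phase.

**Proposition 3.** *Let $k\in[N]$.*

*(a) Every network satisfies $G(k)\le1+(N-k)(1-\eta)/\eta$.*

*(b) A network with at most $M$ phases satisfies*
$$
G(k)\le1+\frac{23}\eta\sqrt{M\ln(N/k)\,\ln(eN)} .
$$

**Proof.** (a) Sum Lemma 6 along the trajectory in (7). The potential starts at $\Psi(u_S)=(k+1)/2$ and is at most $(N+1)/2$ for every probability vector.

(b) Let $W$ be one of the weight matrices. For every row vector $\nu$,
$$
\|\nu(I+W)\|_1\ge(1+\eta)\|\nu\|_1-\|\nu(W-\eta I)\|_1\ge2\eta\|\nu\|_1 .
$$
Taking $\nu=\mu W^n(W-I)$ gives $\|\mu W^{n+1}-\mu W^n\|_1\le b_n(\mu)/\eta$, where $b_n$ refers to the chain $W$.

The trajectory in (7) consists of at most $M$ segments, each generated by one matrix. Let $\Delta_m$ be the decrease of $D(\cdot\|u_{[N]})$ along segment $m$. By (8), that segment has length at most $(23/\eta)\sqrt{\Delta_m\ln(eN)}$. Since $\sum_m\Delta_m\le\ln(N/k)$, the claim follows from the Cauchy–Schwarz inequality. ∎

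Any of these bounds on $G(1)$ can be inserted in the following statement.

**Corollary 1.**

*(a) If $\|\mathbf g_i(\mathbf x_{i,t})\|\le C_{\mathbf g}$ for all $i,t$, then (1) satisfies $\|\mathbf y_{i,t}\|\le G(1)C_{\mathbf g}$.*

*(b) The recursions (3) and (4) satisfy $\|\hat y_t-y_t\|_\infty\le\frac\kappa2(G(1)-1)$ for all inputs and all $t$.*

*(c) If all agents start (5) from the same point, then for every $i$ and $T$,*
$$
\sum_{t=0}^{T-1}\|\boldsymbol\zeta_{i,t+1}-\boldsymbol\zeta_{i,t}\|\le G(1)\sum_{t=1}^T\max_j\|\boldsymbol\epsilon_{j,t}\|.
$$

**Proof.** Part (a) follows from the last statement of Lemma 1.

For (b), let $r_t=\mathrm{round}(\hat y_t)-\hat y_t$, so that $\|r_t\|_\infty\le\kappa/2$. Then
$$\hat y_{t+1}-y_{t+1}=W_t(\hat y_t-y_t)+(W_t-I)r_t.$$
This is the recursion satisfied by the estimate minus the input when the input is $r_t$, so Lemma 1 applies.

For (c), the increments of (5) obey (3) with input $\boldsymbol\epsilon_{t+1}$ at time $t$. Sum (6) over $t$, and use $\Phi_{t,j}=W^j$ and (7). ∎

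**Remark.** On a fixed undirected network, part (a) replaces the constant of order $N^2/\eta$ in [1, Lemma 3] by $C_{\mathbf y}=(1/\eta+23\ln(eN))C_{\mathbf g}$. With constant inputs, (4) is the algorithm of [6], and part (b) bounds its error at every agent without reference to the spectrum. By part (c), perturbations of order $1/\sqrt t$ move each agent by $O((1/\eta+\log N)\sqrt T)$ in total. These statements concern ranges and movements. The disagreement terms in the regret analysis of [1] still depend on the connectivity.

## VI. Worst-Case Networks

We now show that the upper bounds are attained. The constructions use arbitrary admissible inputs, and we do not claim that a particular optimization method generates them.

**Proposition 4.** *Let $N\ge4$, and let $W$ be the ring on $\mathbb Z_N$ with self-weight $\eta$ and edge weights $(1-\eta)/2$. For $k\le N/2$,*
$$
G(k)\ge1+\frac1{43}\sqrt{\ln(N/k)\,\ln N}.
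$$
*If $N$ is even, then also $G(k)\ge1/\eta$.*

**Proof.** We excite one Fourier mode on each time scale. Let $n$ be the largest integer with $3^{n-1}\le N/4$. Since $N<4\cdot3^n\le12^n$, we have $n\ge\frac25\ln N$.

For $0\le j<n$, the function $v_j(i)=\cos(2\pi3^ji/N)$ has eigenvalue $1-\gamma_j$, where
$$\gamma_j=2(1-\eta)\sin^2(\pi3^j/N)\in(0,1).$$
For $j\le n-2$, the triple-angle formula gives $\gamma_{j+1}/\gamma_j\ge(3-4\sin^2(\pi/12))^2>7$.

Let $\tau_j=\lceil1/\gamma_j\rceil\le2/\gamma_j$ for $j<n$, and let $\tau_n=0$. This sequence is decreasing. Take $t=\tau_0$ and $g_t=\mathbf 1$, and set $g_{t-1-l}=-v_j$ for $\tau_{j+1}\le l<\tau_j$. By (6),
$$
y_t=\mathbf 1+\sum_{j<n}c_jv_j,\qquad c_j=(1-\gamma_j)^{\tau_{j+1}}-(1-\gamma_j)^{\tau_j}\ge\frac57-\frac1e>\frac13 .
$$

It remains to find $k$ agents on which this sum is large. Let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform law. The integers $\sum_{j<n}a_j3^j$ with $a_j\in\{-1,0,1\}$ are distinct and smaller than $N/2$ in absolute value. Hence the products $\prod_{j\in J}v_j$ over different subsets $J$ are orthogonal, and $\langle v_j,v_j\rangle=1/2$.

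Put $d=\min\{n,\lfloor\log_2(N/k)\rfloor\}$ and $s=\lfloor n/d\rfloor$. Then $d\ge\frac25\ln(N/k)$ and $s\ge n/(2d)$. Choose disjoint sets $J_1,\dots,J_d$ of $s$ indices each, and define
$$
R=\prod_{a=1}^d\Big(1+\frac12\,\mathrm{Im}\prod_{j\in J_a}\big(1+\mathrm i\,v_j/\sqrt s\big)\Big).
$$
Each inner product over $J_a$ has modulus at most $\sqrt e<2$, so $0\le R\le2^d\le N/k$. In the expansion of $R$, the constant term is $1$. The coefficient of $v_j$ is $1/(2\sqrt s)$ if $j\in\bigcup_aJ_a$, and zero otherwise. Thus $\langle R,\mathbf 1\rangle=1$ and
$$
\langle R,y_t\rangle\ge1+\frac{d\sqrt s}{12}\ge1+\frac{\sqrt{dn}}{17}.
$$
The probability vector $R/N$ has entries at most $1/k$, so the average of the $k$ largest entries of $y_t$ is at least $\langle R,y_t\rangle$. This proves the first bound.

If $N$ is even, the function $(-1)^i$ has eigenvalue $2\eta-1$. Let $S$ consist of $k$ even sites. Testing against this function gives
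$$\|u_SW^j(W-I)\|_1\ge2(1-\eta)(1-2\eta)^j,$$
and (7) yields $G(k)\ge1/\eta$. ∎

Thus the even ring attains Proposition 2(a) up to a universal constant, for every $\eta$ and every $k\le N/2$. For odd $N$, add an isolated agent to a ring of $N-1$ agents. The case $k=N/2$ shows that Proposition 2(b) also has the right order. We turn to switching networks.

**Proposition 5.**

*(a) For all $N\ge2$ and $\eta\le1/2$, there is a periodic network for which Proposition 3(a) is an equality for every $k$. Its positive weights are at least $\eta$, and the union of any two consecutive graphs is connected.*

*(b) There is a universal $c>0$ with the following property. For all $N\ge4$ and $1\le M\le N^2/4$, some network with at most $M$ phases and self-weights at least $1/2$ has*
$$
G(1)\ge c\sqrt M\,\ln(N^2/M).
$$

**Proof.** (a) For even $j$, let $A_j$ be the permutation matrix that swaps the pairs $(1,2),(3,4),\dots$. For odd $j$, let it swap $(2,3),(4,5),\dots$. Define
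$$
\nu_0=u_{[k]},\qquad\nu_{j+1}=\nu_j\big((1-\eta)I+\eta A_j\big). \tag{12}
$$
Each $\nu_j$ has nonincreasing entries because $\eta\le1/2$. Moreover $\nu_j\to u_{[N]}$, because the two-step matrix is doubly stochastic and irreducible with positive diagonal.

Let $d_j$ be the sum of the gaps of $\nu_j$ across the pairs of $A_j$. Then $\Psi(\nu_{j+1})-\Psi(\nu_j)=\eta d_j$, so $\sum_jd_j=(N-k)/(2\eta)$.

We now let paired agents exchange places at each step. Set
$$
\Pi_0=I,\qquad\Pi_{j+1}=A_j\Pi_j,\qquad V_j=\Pi_j'\big(\eta I+(1-\eta)A_j\big)\Pi_j,\qquad\mu_j=\nu_j\Pi_j .
$$
Since $A_j^2=I$, we have $\mu_{j+1}=\mu_jV_j$ and $\|\mu_{j+1}-\mu_j\|_1=2(1-\eta)d_j$. The total length is therefore $(N-k)(1-\eta)/\eta$.

The sequence $V_j$ is periodic, say with period $L$. Define $W_t=V_{L-1-(t\bmod L)}$. When $L$ divides $t$, the trajectory in (7) for $S=[k]$ is $\mu_0,\dots,\mu_t$. Letting $t\to\infty$ proves equality. Finally, $\Pi_j'A_j\Pi_j=\Pi_{j+1}'A_j\Pi_{j+1}$, so the graphs of $V_j$ and $V_{j+1}$ together form a path through all agents.

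(b) A *move* splits the agents into groups and replaces the current probability vector by its average on each group. It is the limit of a long phase in which each group is connected and all self-weights are at least $1/2$. Its *length* is that of the infinite trajectory of this phase, which is additive over the groups.

Consider a group of $r\ge4$ agents on which the vector equals $a$ at $k\le r/2$ agents and $a'\le a$ at the others. By Proposition 4 and (7), the group can be arranged on a ring with $\eta=1/2$ so that it contributes length at least
$$
\tfrac1{43}(a-a')\,k\sqrt{\ln(r/k)\,\ln r}. \tag{13}
$$

It suffices to find at most $M$ moves, starting from $e_1$, with total length $\Omega(\sqrt M\ln(N^2/M))$. To see this, hold each of the corresponding matrices for $L$ steps. As $L\to\infty$, the vector at the start of each phase converges to the vector at the start of the corresponding move. By Fatou's lemma, at least half of the total length is attained for large $L$. We then run the phases in reverse order, keep the last matrix forever, and apply (7).

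Let $J=\lfloor\log_2(N/\sqrt M)\rfloor$, so that $J\ge1$ and $J\ge\frac14\log_2(N^2/M)$.

*Case 1: $M<4J$.* Put $M'=\min\{M,\lfloor\log_4N\rfloor\}\ge M/16$ and $\beta=\lfloor N^{1/M'}\rfloor\ge4$. For $m=1,\dots,M'$, move $m$ spreads the uniform law on $\beta^{m-1}$ agents over $\beta^m$ agents. By (13), its length is at least $\frac1{43}\sqrt m\ln\beta$. Since $\ln\beta\ge(\ln N)/(2M')$, the total length is $\Omega(\sqrt M\ln N)$.

*Case 2: $M\ge4J$.* Put $B=\lfloor\sqrt{M/(4J)}\rfloor\ge1$. One initial move spreads $e_1$ over $2B$ agents. There follow stages $j=1,\dots,J$, and stage $j$ starts from the uniform law on $2^jB$ agents.

In stage $j$, split these agents into $B$ blocks of size $2^j$ and append $B$ blocks of the same size that carry no mass. This is possible because $2^{J+1}B\le N$. Perform $B^2+1$ moves whose groups are alternately the block pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$, with all other agents isolated. End the stage with one move that averages all $2B$ blocks.

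During the alternating moves, the vector $\nu$ of block masses follows (12) on $2B$ sites with $\eta=1/2$ and $k=B$. By (13), a move with gap sum $d$ has length at least $\frac{\ln2}{43}\,d\sqrt{j+1}$. Consider the deficit
$$
F=\frac{2B+1}2-\Psi(\nu)=\sum_{l=1}^B\Big(B+\frac12-l\Big)\big(\nu(l)-\nu(2B+1-l)\big)\le\frac{B^2}2\big(\nu(1)-\nu(2B)\big).
$$
It starts at $B/2$, and each move lowers it by $d/2$. From the second move on, the gaps across the previous pairs are zero. Hence $d=\nu(1)-\nu(2B)$, and $F$ falls by at least $F/B^2$. After the $B^2+1$ moves we have $F\le B/(2e)$, so their gap sums add up to at least $B/2$.

The construction uses $1+J(B^2+2)\le4JB^2\le M$ moves. Its total length is $\Omega(BJ^{3/2})=\Omega(\sqrt M\,J)$, as required. ∎

## VII. Conclusions and Future Work

We determined how much the constraint tracker of distributed online primal-dual methods can amplify bounded inputs on undirected networks. For constant self-weights, the worst-case gain is logarithmic in $N$ on fixed networks. It grows as the square root of the number of phases, and it saturates at an exactly known value that is linear in $N$.

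Three points remain open. First, for constant $\eta$, Propositions 3 and 5 match when $M\le N^{2-\varepsilon}$ and when $M\ge N^2/4$, but they can differ by a logarithmic factor in between. Second, we have not determined the best dependence on $\eta$ in Proposition 3(b). Third, the constant in Proposition 1 is not optimized, and we do not know whether $\Lambda_x\le2\ln(1/\pi(x))$ always holds.

## Appendix

### A. Proof of Lemma 1

By (3), $y_0-g_0=0$ and
$$y_{t+1}-g_{t+1}=W_t(y_t-g_t)+(W_t-I)g_t.$$
Unrolling this recursion and using $\Phi_{t,j+1}=\Phi_{t,j}W_{t-1-j}$ gives (6). Multiply (6) by $u_S$. Each input occurs once, so the supremum over admissible inputs is the sum of the $\ell_1$ norms of the coefficient vectors. This is (7). The statement for vector inputs follows from (6) and the triangle inequality. ∎

### B. Proof of Lemma 2

Write $p_j=\mu P^j$. The laws of $(X_{l+1},X_l)$ and $(X_{l+1},X_{l+2})$ are, respectively,
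$$
\nu^-(x,x')=p_l(x')P(x',x),\qquad\nu^+(x,x')=p_{l+1}(x)P(x,x').
$$
By reversibility, $\nu^+$ is positive wherever $\nu^-$ is, and there
$$
\frac{\nu^-(x,x')}{\nu^+(x,x')}=\frac{p_l(x')/\pi(x')}{p_{l+1}(x)/\pi(x)} .
$$
Hence $D(\nu^-\|\nu^+)=\delta_l(\mu)$.

Let $\phi=P^{n-l}h$ and $\psi(x,x')=\phi(x')-(P\phi)(x)\le1$. Then
$$
\nu^-\psi=(p_l-p_{l+2})\phi=b_n(\mu),\qquad\nu^+\psi=0,\qquad\psi(X_{l+1},X_{l+2})=Z_{l+2}-Z_{l+1}.
$$
For $z\le1/2$ we have $e^z\le1+z+\frac35z^2$. Applying (2) to $\theta\psi$ gives
$$
\theta\,b_n(\mu)\le\delta_l(\mu)+\ln\big(1+\tfrac35\theta^2\,\nu^+\psi^2\big)\le\delta_l(\mu)+\tfrac35\theta^2\,\nu^+\psi^2 ,
$$
which is the claim. ∎

### C. Proof of Lemma 3

Let $Y_j=X_{2j}$ and $\varphi_j=\mathsf P_x(Y_j=x)$. Let $r_s=\mathsf P_x(Y_1\ne x,\dots,Y_s\ne x)$ with $r_0=1$, and let $m_K=\sum_{s=0}^Kr_s$.

Decomposing according to the last visit to $x$ up to time $a$ gives $\sum_{j=0}^a\varphi_jr_{a-j}=1$. Summing over $a=0,\dots,2K-1$, we get
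$$
m_K\sum_{j=0}^{K-1}\varphi_j\le2K. \tag{14}
$$
The same decomposition and the monotonicity of $r_s$ give
$$
\frac{q_K(x)}K=\frac1K\sum_{j=0}^{K-1}\varphi_j\,r_{2K-j}\le\frac{2r_K}{m_K}=2\Big(1-\frac{m_{K-1}}{m_K}\Big)\le2\ln\frac{m_K}{m_{K-1}} .
$$
The right side telescopes, and $m_0=1$.

Finally, decomposing by the last visit once more shows that $\pi(x)m_K$ is the probability that $Y$, started from $\pi$, visits $x$ by time $K$. Hence $m_K\le1/\pi(x)$. ∎

### D. Proof of Lemma 4

The numbers $(P^{2j}h)(x)$, $K\le j\le2K$, span a subinterval of $[0,1]$ of length
$$\omega\le\sum_{j=K}^{2K-1}b_{2j}(e_x).$$
Let $c$ be its midpoint. Let $\sigma$ be the first $j\in\{K,\dots,2K\}$ with $X_{2j}=x$, and let $\sigma=2K$ if there is none.

If such a visit occurs, then $Z_{2\sigma}=(P^{2(3K-\sigma)}h)(x)$ with $K\le3K-\sigma\le2K$, so $|Z_{2\sigma}-c|\le\omega/2$. Otherwise $|Z_{2\sigma}-c|\le1$.

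Since $2\sigma$ is a stopping time with values in $[2K,4K]$, the variables $Z_K-c$, $Z_{2K}-Z_K$ and $Z_{2\sigma}-Z_{2K}$ are orthogonal. Therefore
$$
\mathsf E_x(Z_{2K}-Z_K)^2\le\mathsf E_x(Z_{2\sigma}-c)^2\le q_K(x)+\omega^2/4 .
$$
The claim follows because $\omega\le1$. ∎

### E. Proof of Lemma 5

Put $\rho=1-2\eta$ and $w(z)=\eta+(1-\eta)z$, so that $W=w(P)$. Since $w-\rho z=\eta(1+z)$ and $1-w=(1-\eta)(1-z)$,
$$
w^j(1-w)=(1-\eta)(\rho z)^j(1-z)+(1-z^2)\,s_j(z),
$$
where
$$
s_j(z)=\eta(1-\eta)\sum_{a=0}^{j-1}(\rho z)^aw^{j-1-a}.
$$
Let $s_{j,n}\ge0$ be the coefficient of $z^n$ in $s_j$. For $0\le z<1$,
$$
\sum_{j\ge0}s_j(z)=\frac{\eta}{(1-\rho z)(1-z)} .
$$
Comparing coefficients gives $\sum_js_{j,n}=\eta\sum_{a=0}^n\rho^a\le1/2$.

By (6), $y_t=g_t-\sum_{j<t}W^j(I-W)g_{t-1-j}$. The decomposition therefore holds with
$$
h_n=-\sum_{j<t}s_{j,n}\,g_{t-1-j},\qquad v=g_t-(1-\eta)\sum_{j<t}\rho^jP^j(I-P)g_{t-1-j}.
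$$
Here $\|h_n\|_\infty\le1/2$ and $\|v\|_\infty\le1+2(1-\eta)/(1-\rho)=1/\eta$. ∎

### F. Proof of Lemma 6

We have $\Psi=\sum_{l=0}^{N-1}\Psi_l$, where $\Psi_l(\nu)=\min_{|B|=l}\nu(B^c)$. Thus $\Psi$ is positively homogeneous and superadditive. Every nonnegative $\nu$ is a nonnegative combination of the indicators of its nested level sets, and $\Psi$ is additive on this combination. By the triangle inequality, it suffices to treat the indicator $\nu$ of a set $A$ of size $k$. The cases $k=0$ and $k=N$ are trivial.

Let $\tilde\nu=\nu W_t$ and $r=\tilde\nu(A^c)$. The entries of $\tilde\nu$ lie in $[0,1]$ and sum to $k$. Hence $\|\tilde\nu-\nu\|_1=2r$, and $\Psi_l(\tilde\nu)\ge\max\{k-l,0\}=\Psi_l(\nu)$ for every $l$. Since $\Psi_k(\nu)=0$, it remains to show that $\Psi_k(\tilde\nu)\ge\eta r/(1-\eta)$.

The entries of $\tilde\nu$ are at least $\eta$ on $A$ and at most $1-\eta$ off $A$. For $|B|=k$, put $j=|A\setminus B|=|B\setminus A|$. Since $\eta/(1-\eta)\le1$,
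$$
\tilde\nu(B^c)\ge\eta j+\max\{r-(1-\eta)j,\,0\}\ge\eta j+\frac\eta{1-\eta}\big(r-(1-\eta)j\big)=\frac{\eta r}{1-\eta}.
$$
Minimizing over $B$ completes the proof. ∎

## References

[1] S. Lee and M. M. Zavlanos, "On the sublinear regret of distributed primal-dual algorithms for online constrained optimization," arXiv:1705.11128, 2017.

[2] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Syst. Mag.*, vol. 39, 2019.

[4] T.-H. Chang, A. Nedić, and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] X. Li, X. Yi, and L. Xie, "Distributed online optimization for multi-agent networks with coupled inequality constraints," arXiv:1805.05573, 2018.

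[6] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[7] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[8] N. J. Kalton and P. Portal, "Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators," *J. Aust. Math. Soc.*, vol. 84, 2008.

[9] Y. Rabani, A. Sinclair, and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," in *Proc. FOCS*, 1998.

[10] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[11] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[12] A. Gournay, "Entropy, isoperimetry and the total variation profile of random walks," arXiv:2610.16834, 2026.

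[13] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. SODA*, 2018.

[14] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[15] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, vol. 68, 1962.

[16] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[17] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu, "Deterministic gossiping," *Proc. IEEE*, vol. 99, 2011.

[18] K. B. Erickson, "The strong law of large numbers when the mean is undefined," *Trans. Amer. Math. Soc.*, vol. 185, 1973.

[19] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
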